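# Two-sided rate functions for suprema of bounded empirical processes, without complexity assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z_n$ be the supremum of $f(X_1)+\dots+f(X_n)$ over a class of functions with values in $[0,1]$, the $X_i$ being independent with common law $P$. Nothing else is assumed about the class, apart from measurability. Let $\lambda_k(t)$ be the supremum over all laws $\nu$ of $t\,\mathbb E_\nu[Z_k]/k-H(\nu\mid P)$. We prove that, for $t\ge0$ and $n\ge 50(1+3t)m$, the quantity $n^{-1}\log\mathbb E[e^{tZ_n}]$ lies between $\lambda_n(t)$ and the average of $\lambda_1(t),\dots,\lambda_m(t)$, with no corrective term. The order $1+t$ of the ratio $n/m$ is optimal, and the average cannot be replaced by its last term. We also bound the right and left tails by means of Sanov-type rate functions taken at a proportional sample size, with explicit errors which do not depend on the class.

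**Keywords:** empirical process, large deviations, rate function, mean-field approximation, exchangeability.

## 1 Introduction

Consider independent random variables $X_1,X_2,\dots$ with common law $P$ on a measurable space $\mathcal X$, and a class $\mathscr F$ of measurable functions from $\mathcal X$ into $[0,1]$. Our object is the exponential rate, for a given $n$, of the deviations of order $n$ of
$$Z_n:=\sup\{f(X_1)+\dots+f(X_n):f\in\mathscr F\}.\tag{1.1}$$

Talagrand's inequality [17] and its refinements by Bousquet [4] and Klein and Rio [12] give rates which depend on the class through $\mathbb E[Z_n]$ and a variance. Finer rates involve the function $\ell_{\mathscr F}(t):=\sup_{f}\log P(e^{tf})$. Rio [15] reached them for classes of sets. Marchina [14] treated general centered classes: the quantile of $(Z_n-\mathbb E[Z_n])/n$ at level $e^{-nx}$ is at most $\ell_{\mathscr F}^{*-1}(x)$ plus a corrective term, which is a function of the average of the numbers $\mathbb E[Z_k]/k$, $k\le n$. This term tends to $0$ for Glivenko–Cantelli classes, which are also the setting of the large deviation principle of Wu [18].

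The theory of nonlinear large deviations has a similar restriction. Chatterjee and Dembo [6], Eldan [9], Austin [2] and Augeri [1] approximate a log-Laplace transform by a variational problem over product measures, with an error governed by the size of a set of gradients. For a supremum of linear forms, the gradients are the forms themselves. These results therefore identify the rate when the class is small compared with the sample.

We ask what the rate is when no such condition holds. Let $E_k(\nu)$ be the mean of $Z_k/k$ when the observations have law $\nu$, and set
$$\lambda_k(t):=\sup_\nu\{tE_k(\nu)-H(\nu\mid P)\},\tag{1.2}$$
where $H$ is the relative entropy. A change of measure shows that $\lambda_n(t)\le n^{-1}\log\mathbb E[e^{tZ_n}]$. This lower bound can be far from the truth (Proposition 4.3). Our main result is that it can always be reversed, at the price of a change of sample size:
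$$\lambda_n(t)\ \le\ \frac1n\log\mathbb E[e^{tZ_n}]\ \le\ \frac{\lambda_1(t)+\dots+\lambda_m(t)}{m}\qquad\text{if }t\ge0,\ n\ge50(1+3t)m.\tag{1.3}$$
Exponential moments are thus reduced to first moments under tilted laws, for every bounded class with measurable suprema. The gap in (1.3) depends on the variation of $k\mapsto\lambda_k(t)$, and not on the size of the class. As this sequence is monotone and bounded, the errors made by $\lambda_n(t)$ at $n=1,2,4,\dots$ have a sum bounded by a function of $t$ alone. We prove results of the same kind for both tails, with rate functions which are not convexified.

The proofs start from an exchangeability property of the maximizer, which is Lemma 5.5 of [14]. We use it under a Gibbs law or a conditioned law, from which we extract by thinning a sample that is exactly i.i.d. Conditioning on some coordinates and following the increments of entropy is a known device: see Jain, Koehler and Risteski [11], and Kozma and Samotij [13], who obtain lower tails of hypergraph counts under degree conditions. Also close in spirit is Theorem B of Campos and Samotij [5], which describes the independent sets of an arbitrary hypergraph through its sparse random subsets. Two further facts lead to (1.3). The loss due to thinning is linear in the entropy increments, and it can be absorbed entirely in a recursion on $n$.

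Section 2 fixes notation and Section 3 contains the statements. In Section 4 we compare $\lambda_k$ with $\ell_{\mathscr F}$ and discuss optimality. All proofs are in Section 5.

## 2 Notation and preliminary results

The following assumption is in force everywhere.

**Assumption 2.1.** *$\mathscr F$ is a nonempty class of measurable functions from $\mathcal X$ into $[0,1]$, and for each $k\geq1$ the function $z_k(x_1,\dots,x_k):=\sup_{f\in\mathscr F}\sum_{i\le k}f(x_i)$ is measurable.*

Countable classes satisfy the last condition. We put $z_0:=0$. No centering is required, and classes with values in $[-1,1]$ are covered through $f\mapsto(1+f)/2$.

Let $\phi(s):=s\log s-s+1$ for $s\geq 0$. For probability measures $\nu\ll\mu$, set $H(\nu\mid\mu):=\int\phi(d\nu/d\mu)\,d\mu$; otherwise $H(\nu\mid\mu):=\infty$. We use the chain rule, Pinsker's inequality and the variational formula
$$\log\mu(e^h)=\sup_\nu\{\nu(h)-H(\nu\mid\mu)\}\qquad(h\text{ bounded}),\tag{2.1}$$
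for which we refer to [3, Chapter 4]. We write $\nu^k$ for the $k$-fold product of $\nu$.

**Definition 2.2.** *For $t,r\ge0$, let $L_n(t):=\log\mathbb E[e^{tZ_n}]$ and $E_k(\nu):=k^{-1}\int z_k\,d\nu^k$. Define $\lambda_k(t)$ by (1.2), and set*
$$\bar\lambda_m(t):=\frac1m\sum_{k=1}^m\lambda_k(t),\qquad \rho_k^+(r):=\sup_{H(\nu\mid P)\le r}E_k(\nu),\qquad\rho_k^-(r):=\inf_{H(\nu\mid P)\le r}E_k(\nu).$$

The next lemma provides a substitute for the values of a maximizing function.

**Lemma 2.3.** *For each $n$ there is a measurable map $y=(y_1,\dots,y_n):\mathcal X^n\to[0,1]^n$, commuting with permutations of the coordinates, such that*
$$\sum_{i\le n}y_i(x)=z_n(x)\quad\text{and}\quad\sum_{i\in S}y_i(x)\le z_{|S|}\big((x_i)_{i\in S}\big)\ \text{ for all }S\subset\{1,\dots,n\}.\tag{2.2}$$

Integrating (2.2) shows that $E_k(\nu)$ is nonincreasing in $k$. So are $\lambda_k(t)$ and $\rho^\pm_k(r)$. Moreover $kE_k(\nu)$ is nondecreasing, and $0\le\lambda_k(t)\le t$.

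**Lemma 2.4.** *For $s\ge0$ and $C>1$,*

(i) $\phi(s)\ge\max\{1-e^{-1}-s,\ (s-2)_+,\ (s-C)_+\log C\}$;

(ii) $\phi(s)\ge(s-1)^2/(2\max(1,s))$;

(iii) $s-1-\log s\le(1+\log_+(1/s))\,\phi(s)$ *if $s>0$.*

## 3 Main results

**Theorem 3.1.** *Let $t\ge0$ and $\kappa:=50(1+3t)$. Under Assumption 2.1, for any $n\ge1$,*
$$\lambda_n(t)\le\frac{L_n(t)}n\le\int_0^1\lambda_{\lceil sn/\kappa\rceil}(t)\,ds.\tag{a}$$
*In particular, for any positive integer $m\le n/\kappa$,*
$$\lambda_n(t)\le\frac{L_n(t)}n\le\bar\lambda_m(t).\tag{b}$$

This yields a deviation inequality of the same shape as that of [14], with a corrective term free of the class. Write $\bar\lambda_m^{*-1}(x):=\inf_{t>0}(\bar\lambda_m(t)+x)/t$ for the inverse of the Legendre transform.

**Corollary 3.2.** *If $n\ge100m$, then for any $x\ge0$,*
$$\mathbb P\big(Z_n>n\,\bar\lambda_m^{*-1}(x)+300\,mx\big)\le e^{-nx}.$$

It also follows that $\lambda_n(t)$ is accurate at all but a bounded number of dyadic sample sizes, whatever the class.

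**Corollary 3.3.** *For any $t\ge0$, the following series of nonnegative terms satisfies*
$$\sum_{i\ge0}\big(2^{-i}L_{2^i}(t)-\lambda_{2^i}(t)\big)\le t\,\big(9+\log_2(1+3t)\big).$$

Since $\lambda_k(t)=\sup_{r\geq0}\{t\rho_k^+(r)-r\}$, Laplace transforms only detect the concave envelope of $\rho_k^+$. This is the minimax difficulty discussed in [14, Section 4.1]. The next two theorems involve $\rho_k^\pm$ themselves. The right tail is governed by a smaller sample, and the left tail by a larger one.

**Theorem 3.4.** *Let $m,n\ge1$, $r>0$ and $\delta\in\,]0,1]$. Set $n_0:=32(1+r)(m\delta^{-1}+\delta^{-2})$. Under Assumption 2.1,*
$$\mathbb P\big(Z_n\ge n(\rho_m^+(r)+\delta)\big)\le e^{-r(n-n_0)}.$$

**Theorem 3.5.** *Let $n\ge1$ and $M\ge2$ be integers, $N:=M^3n$ and $r>0$. Under Assumption 2.1,*
$$\mathbb P\Big(Z_n<n\Big(\rho_N^-(r)-\frac{1+2r}{\log M}\Big)\Big)\le e^{-nr}.$$

The converse bounds come from the usual change of measure.

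**Proposition 3.6.** *For $r,\delta>0$, each of the events $\{Z_n>n(\rho_n^+(r)-\delta)\}$ and $\{Z_n<n(\rho_n^-(r)+\delta)\}$ has probability at least $\exp\big(-(nr+\log2)/(1-e^{-n\delta^2})\big)$.*

The exponents match as soon as the tilted means are insensitive to constant factors in the sample size.

**Corollary 3.7.** *Let $\mathcal X$, $P$ and $\mathscr F$ depend on $n$, and fix $r>0$.*

(a) *Suppose that $\rho^+_{\lceil cn\rceil}(r)$ tends to the same limit $\rho$ for every $c\in\,]0,1]$. Then $n^{-1}\log\mathbb P(Z_n\ge nx)$ has upper limit at most $-r$ if $x>\rho$, and lower limit at least $-r$ if $x<\rho$.*

(b) *Suppose that $\rho^-_{jn}(r)$ tends to the same limit $\rho$ for every integer $j\ge1$. Then $n^{-1}\log\mathbb P(Z_n\le nx)$ has upper limit at most $-r$ if $x<\rho$, and lower limit at least $-r$ if $x>\rho$.*

**Remark 3.8.** These results are meant for large deviations. They do not replace Talagrand's inequality near the mean, since $n(E_m(P)-E_n(P))$ may be much larger than $\sqrt n$. The numerical constants have not been optimized.

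## 4 About the functions $\lambda_k$

### 4.1 Comparison with $\ell_{\mathscr F}$

By (2.1), $\ell_{\mathscr F}(t)=\sup_\nu\{t\sup_f\nu(f)-H(\nu\mid P)\}$. Thus $\lambda_k\ge\ell_{\mathscr F}$, and the difference is due to the bias of $Z_k/k$ as an estimator of $\sup_f\nu(f)$.

Theorem 3.1 can give the true order of the corrective term for a given class. If $\lambda_k(t)-\ell_{\mathscr F}(t)$ is of exact order $k^{-\beta}$ with $0\le\beta<1$, then $L_n(t)/n-\ell_{\mathscr F}(t)$ is of exact order $n^{-\beta}$. More generally, any bound on the bias passes to exponential moments, whether or not it comes from uniform convergence.

**Corollary 4.1.** *Assume that $E_k(\nu)\le\sup_f\nu(f)+b_k$ for all $k\geq1$ and all $\nu\ll P$. Then, for $t\ge0$ and $n\ge\kappa m$,*
$$0\le L_n(t)/n-\ell_{\mathscr F}(t)\le t\,(b_1+\dots+b_m)/m.$$
*If $b_k=A/k$, then $0\le L_n(t)-n\ell_{\mathscr F}(t)\le\kappa tA(1+\log n)$ for all $n\geq 1$.*

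**Example 4.2.** Let $\Theta$ be a closed convex subset of a separable Hilbert space. Let $c:\Theta\times\mathcal X\to[0,1]$ be a loss which is measurable in $x$, and $a$-strongly convex and $G$-Lipschitz in $\theta$. For $\mathscr F=\{1-c(\theta,\cdot):\theta\in\Theta\}$, the variable $1-Z_n/n$ is the minimal empirical risk.

Shalev-Shwartz, Shamir, Srebro and Sridharan [16, Section 4] show that such a class need not be Glivenko–Cantelli. They also show, by stability, that under any law the expected risk of the empirical minimizer on $k$ points exceeds its expected empirical risk by at most $4G^2/(ak)$. Hence Corollary 4.1 applies with $A=4G^2/a$. For fixed $t$, we get $L_n(t)=n\ell_{\mathscr F}(t)+O(\log n)$ in any dimension.

### 4.2 Optimality

The first three statements below show that the change of sample size, its order $1+t$ and the averaging are all needed in Theorem 3.1. The last one concerns the logarithm in Theorem 3.5.

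**Proposition 4.3.** *Let $t>0$.*

(a) *For each $n\ge2$ there are $P$ and $\mathscr F$ such that $L_n(t)/n-\lambda_n(t)\ge t/4-1$.*

(b) *If $m$ and $n$ are such that $L_n(t)\le n\bar\lambda_m(t)$ for all $P$ and $\mathscr F$, then $n-1\ge\max(1,t)(m-1)/2$.*

(c) *There are $P$ and a class of two functions such that, for every $c>0$, $L_n(t)>n\lambda_{\lceil cn\rceil}(t)$ for all large $n$.*

(d) *For $r=1$ and each $M\ge2$, Theorem 3.5 fails for some $n$, $P$ and $\mathscr F$ if $3/\log M$ is replaced by $1/(66\log M)$.*

## 5 Proofs

### 5.1 Proofs of Section 2

*Proof of Lemma 2.3.* For fixed $x$, the vectors of $[0,1]^n$ satisfying (2.2) form a compact convex set. It contains every limit point of $(f_j(x_i))_{i\le n}$ along a maximizing sequence $(f_j)$, so it is not empty. Let $y(x)$ be its element of least Euclidean norm. By uniqueness, $y$ commutes with permutations.

The vector $y(x)$ is the limit, as $j\to\infty$, of the unique minimizer over $[0,1]^n$ of
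$$|y|^2+j\Big(z_n(x)-\sum_iy_i\Big)^2+j\sum_S\Big(\sum_{i\in S}y_i-z_{|S|}((x_i)_{i\in S})\Big)_+^2 .$$
This minimizer depends continuously on the finitely many numbers $z_{|S|}((x_i)_{i\in S})$. Hence $y$ is measurable. □

*Proof of Lemma 2.4.* By convexity, $\phi(s)\ge vs-e^v+1$ for every real $v$. Taking $v=-1$, $1$ and $\log C$, and using $\phi\ge0$, gives (i). Taylor's formula and $\phi''(s)=1/s$ give (ii). For $s\ge1$, (iii) follows by comparing second derivatives. For $s=e^{-v}<1$, it is equivalent to $1+v+v^2/2\le e^v$. □

### 5.2 Extraction of an independent sample

Let $Q$ be a law on $\mathcal X^n$ with a bounded symmetric density $p$ with respect to $P^n$. Whenever we work with such a law, $X=(X_1,\dots,X_n)$ is distributed according to $Q$. Set $X_{<u}:=(X_1,\dots,X_{u-1})$, $\mathcal F_u:=\sigma(X_1,\dots,X_u)$ and $Y_u:=y_u(X)$. With $0/0:=0$, define the $\mathcal F_{u-1}$-measurable random functions
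$$q_u(x):=\frac{\int p(X_{<u},x,\cdot)\,dP^{n-u}}{\int p(X_{<u},\cdot)\,dP^{n-u+1}},\qquad\gamma_u(x):=\frac{\int(y_up)(X_{<u},x,\cdot)\,dP^{n-u}}{\int p(X_{<u},x,\cdot)\,dP^{n-u}}.$$
Then $\nu_u:=q_uP$ is the law of $X_u$ given $\mathcal F_{u-1}$. Moreover $0\le\gamma_u\le1$ and $\gamma_u(X_u)=\mathbb E_Q[Y_u\mid\mathcal F_u]$.

Let $\hat\nu_u$ be the law on $\mathcal X\times\{0,1\}$ of a point $x$ drawn from $\nu_u$ together with a Bernoulli mark of mean $\gamma_u(x)$. Let $\hat P$ be the product of $P$ and the uniform law on $\{0,1\}$. Put
$$h_u:=\mathbb E_Q[H(\nu_u\mid P)],\qquad\hat h_u:=\mathbb E_Q[H(\hat\nu_u\mid\hat P)].$$
The chain rule gives
$$h_1+\dots+h_n=H(Q\mid P^n)<\infty,\qquad h_u\le\hat h_u\le h_u+\log2.\tag{5.1}$$

**Lemma 5.1.** *Let $k\le u\le n$. Then $\mathbb E_Q[q_u\mid\mathcal F_{k-1}]=q_k$ and $\mathbb E_Q[\gamma_uq_u\mid\mathcal F_{k-1}]=\gamma_kq_k$, $Q\otimes P$-almost everywhere. Furthermore*
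$$\mathbb E_Q[H(\nu_u\mid\nu_k)]=h_u-h_k,\qquad\mathbb E_Q[H(\hat\nu_u\mid\hat\nu_k)]=\hat h_u-\hat h_k.$$
*In particular $(h_u)$ and $(\hat h_u)$ are nondecreasing.*

*Proof.* As in [14, Lemma 5.5], exchanging the coordinates $k$ and $u$ shows that $(X_u,Y_u)$ and $(X_k,Y_k)$ have the same law given $\mathcal F_{k-1}$. This gives the first two identities. It follows that $q_u$ vanishes almost everywhere on $\{q_k=0\}$, and that
$$\mathbb E_Q[P(q_u\log q_k)]=\mathbb E_Q[P(q_k\log q_k)]=h_k,$$
the integrals being absolutely convergent. Subtracting this from $h_u$ gives the third identity. The same argument applies to the densities of the $\hat\nu_u$. □

Let $J_w$ be binomial with parameters $w$ and $1/2$. For $w\geq1$ set
$$\tilde E_w(\nu):=\frac2w\,\mathbb E[J_wE_{J_w}(\nu)]=\mathbb E[E_{1+J_{w-1}}(\nu)],\tag{5.2}$$
with the convention $E_0:=0$.

**Lemma 5.2.** *If $k+w-1\le n$, then almost surely*
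$$\tilde E_w(\nu_k)\ge\frac1w\sum_{u=k}^{k+w-1}\mathbb E_Q\big[P\big(\gamma_u\min(q_k,2q_u)\big)\bigm|\mathcal F_{k-1}\big].$$

*Proof.* We work conditionally on $\mathcal F_{k-1}$. Given $X$, each index $u\in\{k,\dots,k+w-1\}$ independently produces at most one point, as follows.

- With probability $\min\{1,q_k(X_u)/(2q_u(X_u))\}$, it produces $X_u$. We then say that $u$ is kept. Given $\mathcal F_{u-1}$, this has probability $\pi_u:=P(\min(q_u,q_k/2))\le1/2$.
- If $u$ is not kept, then with probability $(1/2-\pi_u)/(1-\pi_u)$ it produces a new point, with density proportional to $(q_k/2-q_u)_+$. Otherwise it produces nothing.

The rule at index $u$ involves only $X_1,\dots,X_u$. Therefore, given $\mathcal F_{u-1}$ and the earlier outputs, $X_u$ still has law $\nu_u$, and the point produced at $u$ has sub-probability density
$$\min(q_u,q_k/2)+(q_k/2-q_u)_+=q_k/2.$$
The outputs are thus independent. Each is empty with probability $1/2$ and otherwise has law $\nu_k$. Consequently the supremum over $\mathscr F$ of the sum over the produced points has mean $(w/2)\tilde E_w(\nu_k)$.

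Since the functions of $\mathscr F$ are nonnegative, discarding the new points cannot increase this supremum. By (2.2), it is therefore at least the sum of the $Y_u$ over the kept indices. Finally,
$$\mathbb E[Y_u\mathbb 1_{u\text{ kept}}\mid\mathcal F_{u-1}]=P\big(\gamma_u\min(q_u,q_k/2)\big),$$
and the lemma follows. □

### 5.3 Proofs of Section 3

*Proof of Theorem 3.1.* The lower bound is (2.1) on $\mathcal X^n$, restricted to the laws $\nu^n$. For the upper bound, fix $t>0$ and drop it from the notation. Set $L_0:=0$ and
$$\Lambda(s):=\int_0^s\lambda_{\lceil v\rceil}\,dv,\qquad\bar\Lambda(s):=\Lambda(s)/s.$$
The function $\Lambda$ is concave and $\bar\Lambda$ is nonincreasing. We must prove that $L_n/n\le\bar\Lambda(n/\kappa)$. This is (a), and it implies (b) because $\bar\Lambda(m)=\bar\lambda_m$.

Fix $n\geq1$ and apply Section 5.2 to the Gibbs density $p=\exp(tz_n-L_n)$. Put
$$\Delta:=L_n-L_{n-1},\qquad\mu:=t\,\mathbb E_Q[Y_1],\qquad d_u:=\mu-h_u-\Delta.$$
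The sequence $(d_u)$ is nonincreasing. As $H(Q\mid P^n)=n\mu-L_n$, (5.1) gives
$$D:=d_1+\dots+d_n=L_n-n\Delta.\tag{5.3}$$
Changing one coordinate changes $z_n$ by at most $1$. Hence $\log q_u$ has oscillation at most $t$, and $e^{-t}\le q_u\le e^t$.

**Step 1: comparison of $t\gamma_u$ and $\log q_u$.** Define
$$c_u:=\log\frac{\int\exp(tz_n(X_{<u},\cdot))\,dP^{n-u+1}}{\int\exp(tz_{n-1}(X_{<u},\cdot))\,dP^{n-u}}.$$
The variable $c_u-\Delta$ is the log-ratio of the densities of $X_{<u}$ under the Gibbs laws on $n$ and on $n-1$ points. Its mean under $Q$ is a relative entropy, so $\mathbb E_Q[c_u]\ge\Delta$.

By (2.2), $y_u(x)\ge z_n(x)-z_{n-1}((x_i)_{i\ne u})$. Jensen's inequality in the definition of $\gamma_u$ then yields, for every $x\in\mathcal X$,
$$e^{-t\gamma_u(x)}\le\frac{\int\exp(tz_{n-1}(X_{<u},\cdot))\,dP^{n-u}}{\int\exp(tz_n(X_{<u},x,\cdot))\,dP^{n-u}}=\frac{e^{-c_u}}{q_u(x)}.$$
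So the function $R_u:=t\gamma_u-\log q_u-c_u$ is nonnegative. Its oscillation is at most $2t$, and
$$0\le\mathbb E_Q[\nu_u(R_u)]=\mu-h_u-\mathbb E_Q[c_u]\le d_u.\tag{5.4}$$
In particular all the $d_u$ are nonnegative.

**Step 2: the cost of thinning.** Let $k\le u$ and $s:=q_u/q_k$, so that $s\ge e^{-2t}$ and $\nu_k(s)=1$. Since $\gamma_u\le1$,
$$tP\big(\gamma_u\min(q_k,2q_u)\big)\ge c_u+\nu_k(\log q_u)+\nu_k(R_u)-t\,\nu_k\big((1-2s)_+\big).$$
We have $\nu_k(\log q_u)=H(\nu_k\mid P)-\nu_k(s-1-\log s)$. Since $R_u$ is the sum of a nonnegative constant and a function with values in $[0,2t]$, we also have
$$\nu_k(R_u)-\tfrac12\nu_u(R_u)=\nu_k\big((1-s/2)R_u\big)\ge-t\,\nu_k\big((s-2)_+\big).$$
Let $B:=1+4t$. Lemma 2.4 (i) and (iii), applied separately on $\{s<1\}$ and $\{s\ge1\}$, show that
$$t(1-2s)_++(s-1-\log s)+t(s-2)_+\le B\phi(s).$$
Combining these relations,
$$tP\big(\gamma_u\min(q_k,2q_u)\big)-H(\nu_k\mid P)\ge c_u+\tfrac12\nu_u(R_u)-B\,H(\nu_u\mid\nu_k).$$
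By the equality in (5.4), the bound $\mathbb E_Q[c_u]\ge\Delta$ and Lemma 5.1, the mean of the right-hand side is at least $\Delta+d_u/2-B(d_k-d_u)$.

Now set $\tilde\lambda_w:=\mathbb E[\lambda_{1+J_{w-1}}]$. By (5.2), $\tilde\lambda_w\ge t\tilde E_w(\nu)-H(\nu\mid P)$ for every $\nu$. Lemma 5.2 and the monotonicity of $(d_u)$ therefore give
$$\tilde\lambda_w-\Delta\ge(B+\tfrac12)\,d_{k+w-1}-B\,d_k\qquad\text{whenever }k+w-1\le n.\tag{5.5}$$

**Step 3: summation over windows of increasing length.** Put
$$\beta:=2B+1=3+8t,\qquad j:=\lceil2\beta\rceil,\qquad\alpha:=\frac{j-\beta}{2j}\in\,]0,\tfrac12[,\qquad K:=n-\lfloor n/j\rfloor.$$
For $k=1,\dots,K$, apply (5.5) with $w=w(k):=\lceil k/(j-1)\rceil$. The index $k+w(k)-1$ runs exactly once through the elements of $\{1,\dots,n\}$ which are not multiples of $j$. As $(d_u)$ is nonnegative and nonincreasing, its sum over these elements is at least $(1-1/j)D$, while $d_1+\dots+d_K\le D$. Hence
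$$\sum_{k=1}^K\tilde\lambda_{w(k)}-K\Delta\ge\big((B+\tfrac12)(1-1/j)-B\big)D=\alpha D.\tag{5.6}$$

Observe that $\mathbb E[\Lambda(J_w)]-\mathbb E[\Lambda(J_{w-1})]=\tilde\lambda_w/2$. By Jensen's inequality,
$$\int_0^s\tilde\lambda_{\lceil v\rceil}\,dv\le2\Lambda(s/2)$$
for every integer $s\geq0$. This extends to all real $s\ge0$, since the left-hand side is affine between integers and the right-hand side is concave. Take $s=K/(j-1)$, which is at least $n/j$. We obtain $K^{-1}\sum_{k\le K}\tilde\lambda_{w(k)}\le\bar\Lambda(n/(2j))$.

Dividing (5.6) by $K\le n$ and using (5.3), we arrive at
$$(1-\alpha)(L_n-L_{n-1})+\alpha\,\frac{L_n}n\le\bar\Lambda\Big(\frac n{2j}\Big)\qquad\text{for every }n\ge1.\tag{5.7}$$

**Step 4: the recursion.** Let $c:=\alpha/(2j)$ and $S_n:=\Lambda(cn)/c$. The right-hand side of (5.7) is the mean slope of $\Lambda$ on $[0,cn/\alpha]$. It equals $\alpha S_n/n$ plus $1-\alpha$ times the mean slope on $[cn,cn/\alpha]$. By concavity, the latter slope is at most the mean slope on $[c(n-1),cn]$, which is $S_n-S_{n-1}$. Therefore
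$$\Big(1-\alpha+\frac\alpha n\Big)(L_n-S_n)\le(1-\alpha)(L_{n-1}-S_{n-1}).$$
As $L_0=S_0=0$, induction gives $L_n\le S_n=n\bar\Lambda(cn)$.

It remains to bound $c=(j-\beta)/(4j^2)$. This expression decreases in $j$ for $j\ge2\beta$, and $2\beta\le j\le7\beta/3$ because $\beta\ge3$. So $c\ge3/(49\beta)\ge1/\kappa$, which ends the proof. □

*Proof of Corollary 3.2.* Let $T:=n/(300m)$. For $0<t\le T$ we have $50(1+3t)m\le n$. Theorem 3.1 and Markov's inequality then give
$$\mathbb P\Big(Z_n>n\inf_{0<t\le T}\frac{\bar\lambda_m(t)+x}t\Big)\le e^{-nx}.$$
By (1.2), $\bar\lambda_m(t)/t$ is nondecreasing. Thus $(\bar\lambda_m(T)+x)/T\le\bar\lambda_m(t)/t+x/T$ for $t>T$, and the infimum above is at most $\bar\lambda_m^{*-1}(x)+x/T$. □

*Proof of Corollary 3.3.* For $s\in\,]0,1]$, let $b(s):=\lceil\log_2(\kappa/s)\rceil$. By monotonicity and telescoping,
$$\sum_{i\ge0}\big(\lambda_{\lceil2^is/\kappa\rceil}-\lambda_{2^i}\big)\le\sum_{i\ge0}\big(\lambda_{2^{(i-b(s))_+}}-\lambda_{2^i}\big)\le t\,b(s).$$
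Integrate over $s$ and use Theorem 3.1 (a). The result follows from
$$\int_0^1b(s)\,ds\le\log_2\kappa+1+1/\log2\le9+\log_2(1+3t).\qquad\square$$

*Proof of Theorem 3.4.* Write $\rho:=\rho_m^+(r)$ and $A:=\{z_n\ge n(\rho+\delta)\}$. We may assume that $P^n(A)>0$. Apply Section 5.2 to $Q:=P^n(\cdot\mid A)$, so that $\sum_uh_u=-\log P^n(A)$. Let $w:=\max(4m,\lceil2/\delta\rceil)$.

**Step 1: from $\tilde E_w$ to $E_m$.** The monotonicity properties of Section 2 give $iE_i(\nu)\le\max(i,m)E_m(\nu)$ for all $i$. The inequality $(v-a)_+\le v^2/(4a)$, with $v=w/2-J_w$ and $a=w/2-m\ge w/4$, gives $\mathbb E[(m-J_w)_+]\le1/4$. Hence
$$\tilde E_w(\nu)\le E_m(\nu)+1/(2w)\le E_m(\nu)+\delta/4.\tag{5.8}$$

**Step 2: the cost of thinning.** Let $k\le u$. On $\{q_k>0\}$ put $s:=q_u/q_k$ and $\eta:=\gamma_u-\gamma_k$. We claim that
$$\gamma_u\min(1,2s)-\gamma_us+\gamma_k(s-1)\ge-2\big(\phi(s)+2s\eta^2\big).\tag{5.9}$$
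If $s\ge1/2$, the left-hand side is $-\eta(s-1)\ge-s\eta^2-(s-1)^2/(4s)$, and $(s-1)^2/(4s)\le\phi(s)$ by Lemma 2.4 (ii). If $s<1/2$, it is $s\eta-\gamma_k(1-2s)\ge-4s\eta^2-s/16-(1-2s)$, and $s/16+1-2s\le2\phi(s)$ by Lemma 2.4 (i). This proves the claim.

By the chain rule and Pinsker's inequality, $\nu_k(\phi(s)+2s\eta^2)\le H(\hat\nu_u\mid\hat\nu_k)$. Integrate (5.9) against $\nu_k$ and condition on $\mathcal F_{k-1}$. By Lemma 5.1, the term $\gamma_k(s-1)$ contributes $0$, and the term $\gamma_us$ contributes $\zeta_k:=\mathbb E_Q[Y_k\mid\mathcal F_{k-1}]$. Lemma 5.2 and (5.8) now give, for $k+w-1\le n$,
$$E_m(\nu_k)+\frac\delta4\ge\zeta_k-2e_k,\qquad e_k:=\frac1w\sum_{u=k}^{k+w-1}\mathbb E_Q[H(\hat\nu_u\mid\hat\nu_k)\mid\mathcal F_{k-1}].\tag{5.10}$$
Note that $e_k\geq0$ and $\mathbb E_Q[e_k]\le\hat h_{k+w-1}-\hat h_k$.

**Step 3: a lower bound on $h_k$.** Let $\bar Y_k$ be the average of $Y_k,\dots,Y_n$. By exchangeability, $\zeta_k=\mathbb E_Q[\bar Y_k\mid\mathcal F_{k-1}]$. The variance formula for sampling without replacement gives
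$$\mathbb E_Q[(\bar Y_k-\bar Y_1)^2]\le\frac1{4(n-k+1)}.$$
Since $\bar Y_1\ge\rho+\delta$ almost surely, the same bound holds for $\mathbb E_Q[(\rho+\delta-\zeta_k)_+^2]$.

If $H(\nu_k\mid P)\le r$, then $E_m(\nu_k)\le\rho$, and (5.10) forces $\zeta_k\le\rho+3\delta/4$ or $e_k\ge\delta/4$. Also $h_k\ge r\,Q(H(\nu_k\mid P)>r)$. By Markov's inequality, for $k+w-1\le n$,
$$\varepsilon_k:=\Big(1-\frac{h_k}r\Big)_+\le\frac4{\delta^2(n-k+1)}+\frac4\delta\big(\hat h_{k+w-1}-\hat h_k\big).\tag{5.11}$$

**Step 4: summation.** Let $l$ be the number of indices $k\le\lceil n/2\rceil$ such that $h_k<r$. Since $(\varepsilon_k)$ is nonincreasing, $\sum_{k\le n}\varepsilon_k\le2\sum_{k\le l}\varepsilon_k$. Use (5.11) for $k\le l-w+1$, and $\varepsilon_k\le1$ for the at most $w-1$ other indices. The first terms of (5.11) add up to at most $4/\delta^2$. The second terms telescope, and $\hat h_k\le r+\log2$ for $k\le l$ by (5.1). Thus
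$$\sum_{k\le n}\varepsilon_k\le2\Big(\frac4{\delta^2}+\frac{4w(r+\log2)}\delta+w\Big)\le\frac8{\delta^2}+\frac{8w(1+r)}\delta\le n_0,$$
because $w\le4m+2/\delta$. Finally $-\log P^n(A)=\sum_kh_k\ge r(n-n_0)$. □

*Proof of Theorem 3.5.* Let $A\subset\mathcal X^n$ be the event of the statement, and suppose that $P^n(A)>e^{-nr}$. Take $Q:=P^n(\cdot\mid A)$. As in Csiszár [7], consider its one-dimensional marginal $\nu:=\nu_1$. By (5.1) and Lemma 5.1,
$$H(\nu\mid P)=h_1\le r,\qquad\sum_{u\le n}\mathbb E_Q[H(\nu_u\mid\nu)]\le nr.\tag{5.12}$$
Since $E_N(\nu)\ge\rho_N^-(r)$, a contradiction will follow from
$$n^{-1}\mathbb E_Q[z_n(X)]\ge E_N(\nu)-(1+2r)/\log M.\tag{5.13}$$

**Step 1: embedding.** Let $W=(W_1,\dots,W_N)$ have law $\nu^N$, and split its first $Mn$ coordinates into $n$ blocks of length $M$. We build $X$ by rejection sampling, in the spirit of the coupling of Haghtalab, Roughgarden and Shetty [10]. Put $C:=\sqrt M$ and $\theta_0:=1-(1-1/C)^M$.

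Given $X_{<u}$, let $s:=d\nu_u/d\nu$ and $a:=\nu(\min(s,C))\le1$. Scan the $u$-th block, accepting a point $x$ with probability $\min(s(x),C)/C$. The first accepted point has sub-probability density $\theta\min(s,C)$ with respect to $\nu$, where
$$\theta=C^{-1}\sum_{i=0}^{M-1}(1-a/C)^i\ge\theta_0.$$
Retain it with probability $\theta_0/\theta$ and call it $X_u$. If no point is retained, draw $X_u$ with density proportional to $s-\theta_0\min(s,C)$ with respect to $\nu$.

Then $X_u$ has conditional law $\nu_u$, so $X$ has law $Q$. By Lemma 2.4 (i), the conditional probability that no point is retained is
$$1-\theta_0a\le e^{-C}+H(\nu_u\mid\nu)/\log C.$$
Let $S\subset\{1,\dots,Mn\}$ be the set of indices of the retained points. From (5.12),
$$n-\mathbb E|S|\le n\big(e^{-C}+2r/\log M\big).\tag{5.14}$$

**Step 2: decorrelation.** Apply Lemma 2.3 on $\mathcal X^N$. By symmetry there is a function $g:\mathcal X\to[0,1]$, not depending on $i$, with $g(W_i)=\mathbb E[y_i(W)\mid W_i]$. It satisfies $\nu(g)=E_N(\nu)$. For $i\le Mn$ put
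$$\xi_i:=\mathbb E[y_i(W)\mid W_1,\dots,W_{Mn}]-g(W_i).$$
We bound $\xi_i$ by a classical orthogonality argument (compare [8]). Given $W_i$, the variable $y_i(W)$ is a symmetric function of the other coordinates. These contain $M^2$ disjoint groups of size $Mn-1$. The projections of $y_i(W)-g(W_i)$ on $W_i$ and one such group are mutually orthogonal, and each is distributed as $\xi_i$. Bessel's inequality gives $\mathbb E[\xi_i^2]\le1/(4M^2)$. As $|S|\le n$, the Cauchy–Schwarz inequality yields
$$\mathbb E\sum_{i\in S}|\xi_i|\le n/(2C).\tag{5.15}$$

By (2.2) and nonnegativity, $z_n(X)\ge\sum_{i\in S}y_i(W)$. Given $W_1,\dots,W_{Mn}$, the set $S$ is independent of the other coordinates of $W$. Hence
$$\mathbb E[z_n(X)]\ge\mathbb E\sum_{i\in S}\big(g(W_i)+\xi_i\big)\ge\mathbb E\sum_{u\le n}g(X_u)-(n-\mathbb E|S|)-\mathbb E\sum_{i\in S}|\xi_i|.$$
The first term on the right is $nE_N(\nu)$. Now (5.13) follows from (5.14), (5.15) and $e^{-C}+1/(2C)\le1/C\le1/\log M$. □

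*Proof of Proposition 3.6.* Let $A$ be the first event. Choose $\nu$ with $H(\nu\mid P)\le r$ and $E_n(\nu)>\rho_n^+(r)-\delta/4$. The bounded differences inequality [3, Theorem 6.2] gives $\nu^n(A)\ge1-e^{-2n(3\delta/4)^2}\ge1-e^{-n\delta^2}$. In particular $P^n(A)>0$. Then (2.1), with $h=\mathbb 1_A\log(1/P^n(A))$, gives
$$\nu^n(A)\log(1/P^n(A))\le nr+\log2.$$
The second event is treated in the same way. □

*Proof of Corollary 3.7.* The lower limits come from Proposition 3.6 with $\delta$ small. In (a), for $x>\rho$, apply Theorem 3.4 with $\delta=\min(1,(x-\rho)/2)$ and $m=\lceil cn\rceil$. The upper limit is at most $-r(1-32(1+r)c/\delta)$, and $c$ is arbitrarily small. In (b), for $x<\rho$, apply Theorem 3.5 with a fixed $M$ such that $(1+2r)/\log M<\rho-x$. □

### 5.4 Proofs of Section 4

*Proof of Corollary 4.1.* The assumption and (2.1) give $\ell_{\mathscr F}(t)\le\lambda_k(t)\le\ell_{\mathscr F}(t)+tb_k$. Insert this in Theorem 3.1. For the last assertion, use part (a) and $\int_0^{n/\kappa}\lceil v\rceil^{-1}dv\le1+\log n$. □

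*Proof of Proposition 4.3.* For (a) and (b), let $P$ be uniform on $[0,1[$, and divide this interval into $d$ equal cells. Let $\mathscr F$ consist of the indicators of the sets having at most one point in each cell. Then $z_k$ is the sum over the cells of the largest multiplicity of a point, so Assumption 2.1 holds.

Under any $\nu\ll P$, $z_k$ is almost surely the number of occupied cells. If $p_1,\dots,p_d$ are the masses of the cells under $\nu$, then $kE_k(\nu)=\sum_i(1-(1-p_i)^k)$. By concavity this is largest for $\nu=P$. Thus
$$\lambda_k(t)=t\,\frac dk\big(1-(1-1/d)^k\big).$$

(a) Take $d=n$. Then $\lambda_n(t)\le3t/4$. On the other hand $\mathbb P(Z_n=n)=n!/n^n\ge e^{-n}$, so $L_n(t)/n\ge t-1$.

(b) Let $d\to\infty$ with $m$, $n$ and $t$ fixed. We have $\mathbb P(Z_n=n-1)=\binom n2/d+O(d^{-2})$ and $\mathbb P(Z_n\le n-2)=O(d^{-2})$. Hence
$$\frac{L_n(t)}n=t-\frac{(1-e^{-t})(n-1)}{2d}+O(d^{-2}),\qquad\bar\lambda_m(t)=t-\frac{t(m-1)}{4d}+O(d^{-2}).$$
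The assumed inequality forces $2(1-e^{-t})(n-1)\ge t(m-1)$. We conclude with $1-e^{-t}\le\min(1,t)$.

(c) Let $P$ be uniform on $\{0,1\}$, and let $\mathscr F$ consist of $x\mapsto x$ and $x\mapsto1-x$. Then $\ell:=\ell_{\mathscr F}(t)=\log((1+e^t)/2)>t/2$. Since $\mathbb E[e^{tZ_n}]\ge2e^{n\ell}-e^{nt/2}$, we have $\liminf(L_n(t)-n\ell)\ge\log2$.

By symmetry, only the Bernoulli laws $\nu$ of mean $p\ge1/2$ matter in (1.2). For them $E_k(\nu)=p+\mathbb E_\nu[(1-2\bar X_k)_+]$, where $\bar X_k$ is the sample mean. The last expectation is at most $\min(k^{-1/2},e^{-2k(p-1/2)^2})$.

The function $tp-H(\nu\mid P)$ attains its maximum $\ell$ only at $p^*=e^t/(1+e^t)$. Fix $p_1\in\,]1/2,p^*[$. For large $k$, the laws with $p\le p_1$ give a value less than $\ell$ in (1.2), and so $\lambda_k(t)\le\ell+te^{-2k(p_1-1/2)^2}$. Therefore $n(\lambda_{\lceil cn\rceil}(t)-\ell)\to0$, which proves (c).

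(d) Let $n:=\lceil20\log M\rceil$, so that $14\le n\le22\log M$. Put $N:=M^3n$ and $d:=2nN$. For any $\epsilon>0$ there is a finite simple graph, with adjacency indicator $a$ and uniform law $P$ on its vertices, such that
$$\Big|\iint\big(a(x,x')-1/d\big)\varphi(x)\varphi(x')\,P(dx)P(dx')\Big|\le\epsilon\qquad\text{for all }\varphi\text{ with values in }[0,1].$$
Indeed, a large binomial random graph of density $1/d$ has this property with positive probability, by Hoeffding's inequality and a union bound over pairs of vertex sets.

If $H(\nu\mid P)\le1$, truncate $d\nu/dP$ at a level $C>1$. Lemma 2.4 (i) gives $\nu^2(a)\le1/d+C^2\epsilon+2/\log C$. Choose $C$ large and then $\epsilon$ small, so that $\nu^2(a)\le2/d$ for all such $\nu$, and $P^2(a)\ge1/(2d)$.

Let $\mathscr F$ be the class of indicators of independent sets. Deleting one observation from each adjacent pair shows that $z_N(x)\ge N-\sum_{i<i'}a(x_i,x_{i'})$. Therefore $\rho_N^-(1)\ge1-N/d=1-1/(2n)$. If $X_1$ and $X_2$ are adjacent, then
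$$Z_n\le n-1<n\Big(\rho_N^-(1)-\frac1{3n}\Big)\le n\Big(\rho_N^-(1)-\frac1{66\log M}\Big).$$
This event has probability at least $1/(4n^2M^3)$. That number exceeds $e^{-n}$, because $M^3\le e^{0.15n}$ and $4n^2<e^{0.85n}$ for $n\ge14$. □
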